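# The Limit of Linear Speedup under Backpropagation in Decentralized Stochastic Compositional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Practical methods for stochastic compositional minimax problems never form the Jacobian of the inner-level function. They run one forward pass and one backward pass on each sample. We determine how many workers such methods can use. Suppose that $K$ workers hold different inner-level functions with values in $\mathbb R^{d_0}$, that each sample allows $B$ backward passes, and that the condition number is $\kappa$. We prove that every randomized algorithm, even with unlimited communication, needs
$$\Omega\Big(\frac{\kappa}{K\epsilon^4}+\min\Big\{\frac{\kappa^{1/4}}{\epsilon^{7/2}},\ \frac{\sqrt{d_0/B}}{\epsilon^{3}}\Big\}\Big)$$
samples per worker to find an $\epsilon$-stationary point. We also give an algorithm that never communicates an inner-level value. It matches this bound up to constants for small and for large $K$, and up to a factor $\kappa$ in between. Thus, for a high-dimensional inner-level function and fixed $\kappa$, linear speedup holds up to $K=\Theta(\epsilon^{-1/2})$ and no further.

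## 1 Introduction

This paper concerns a network of $K$ workers that jointly solve
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y}\ F(x,y)=\frac1K\sum_{k=1}^K f_k(g_k(x),y).\tag{1.1}$$
Only worker $k$ can sample the inner-level function $g_k(x)=\mathbb E\,g_k(x;\xi)\in\mathbb R^{d_0}$ and the outer-level function $f_k(z,y)=\mathbb E f_k(z,y;\zeta)$. The main application is compositional AUROC maximization [2], where $d_0$ is the number of parameters of a neural network.

Gao [1] proposed two algorithms for (1.1). The gossip algorithm is shown to need $O(\kappa^5/\epsilon^4)$ samples per worker, a bound that does not improve with $K$. Gao attributes this to disagreement among the workers' inner-level estimates. The second algorithm communicates these estimates, and its stated complexity is $O(\kappa^5/(K\epsilon^4))$. Here we omit the dependence on the network.

Both algorithms use an inner sample $\xi$ in the same way. They compute $g_k(x;\xi)$ at one point, followed by one product $\nabla g_k(x;\xi)^Tv$. This is what backpropagation provides. Indeed, [1] rejects an earlier method because it sends the Jacobian, which has about 25 million rows and columns for ResNet50.

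This suggests two questions. *How much speedup can any algorithm obtain from such access? Does it have to communicate the inner-level function?*

### 1.1 Our Contributions

We allow $B\in\{1,\dots,d_0\}$ backward passes per sample, so that $B=1$ is the setting of [1] and $B=d_0$ reveals the Jacobian. The answer is governed by
$$A=\min\{\sqrt\kappa/\epsilon,\ d_0/B\}.\tag{1.2}$$

- **A lower bound for all algorithms.** Each worker needs $\Omega(\kappa/(K\epsilon^4)+\sqrt A/\epsilon^3)$ samples (Theorem 1). The second term is our main result. In high dimension it equals $\kappa^{1/4}\epsilon^{-7/2}$, and it holds even if every derivative is noise-free.
- **An algorithm that attains it.** Without communicating inner-level values, $O(\kappa/(K\epsilon^4)+\kappa\sqrt A/\epsilon^3)$ samples suffice for every $K$. For $K\ge\epsilon^{-4}$, $O(\sqrt A/\epsilon^3)$ samples suffice (Theorem 2). Hence no exponent in the lower bound can be improved, including the exponent $1/4$ of $\kappa$.
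- **The exact range of linear speedup.** For fixed $\kappa$, the optimal speedup is of order $\min\{K,K^*\}$, where $K^*=\max\{\epsilon^{-1/2},\epsilon^{-1}\sqrt{B/d_0}\}$. Additional backward passes do not help until $B$ is of order $\epsilon d_0$.

## 2 Related Work

### 2.1 Stochastic Compositional Minimization and Minimax Problems

Moving averages of the inner-level function were analyzed in [3, 5]. Their lag can be reduced by sampling at extrapolated points [3, 4], an idea that we use. It can also be corrected by evaluating one sample at two points, or by a Jacobian–vector product [6]. Compositional minimax problems on one machine are treated in [2, 7] and, with two evaluations per sample, in [8].

For non-compositional nonconvex-strongly-concave problems, SAPD+ [9] has complexity $O(\kappa\epsilon^{-4})$. Matching lower bounds for zero-respecting algorithms appear in [10, 11]. The first term of Theorem 1 is the $K$-worker analogue of those bounds, and we do not claim its exponents as new. We include a proof because we need bounded gradients and arbitrary randomized algorithms.

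### 2.2 Decentralized Stochastic Compositional Optimization Problems

The decentralized methods that precede [1] obtain speedup through large batches [12] or by communicating matrices [13]. Without $y$, problem (1.1) is finite-sum coupled compositional optimization. If all blocks are probed in parallel, MSVR [14] uses $O(\epsilon^{-3})$ samples per block under mean-square smoothness. It needs two evaluations per sample or a Jacobian–vector product. For the variant that uses neither, [15] proves $O(\epsilon^{-4})$ samples per block for general outer-level functions, which gives no speedup. Our results locate the optimal rate under backpropagation between these two.

The lower bounds of [16] for conditional stochastic optimization concern an abstract biased gradient oracle. We know of no earlier lower bound for (1.1) that depends on the number of backward passes or on $d_0$.

Our proof uses randomly rotated chains, following [17, 18]. Lemma 3 is in the spirit of the adaptive sensing bounds of [19]. Our algorithm takes its moving proximal center from smoothed gradient descent ascent [20]. Its held-out variant uses sample splitting, the basic remedy for adaptive reuse of data [21].

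## 3 Problem Setup

We use the assumptions of [1], with all constants normalized to one. Matrix norms are operator norms unless marked otherwise. Let $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$.

**Assumption 1.** Each $\nabla g_k$ is 1-Lipschitz, and each $\nabla f_k$ is 1-Lipschitz on $\mathbb R^{d_0}\times\mathcal Y$.

**Assumption 2.** The sampled values and derivatives are unbiased, and
$$\mathbb E\|g_k(x;\xi)-g_k(x)\|^2\le1,\qquad \mathbb E\|\nabla g_k(x;\xi)\|^2\le1,\qquad \mathbb E\|\nabla f_k(z,y;\zeta)\|^2\le1 .$$

**Assumption 3.** Each $f_k(z,\cdot)$ is $\mu$-strongly concave. We write $\kappa=1/\mu$.

**Assumption 4.** The communication graph is connected, and $\Phi(0)-\inf\Phi\le1$.

In [1] the dual domain is $\mathbb R^{d_2}$, but a strongly concave function on $\mathbb R^{d_2}$ cannot have a bounded gradient. We keep both assumptions and let $\mathcal Y\subset\mathbb R^{d_2}$ be a known closed convex set. Assumptions 2 and 3 then give $\operatorname{diam}\mathcal Y\le2\kappa$.

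**Oracle model.** In one *round*, each worker $k$ does the following with fresh independent samples $\xi,\zeta$.

1. It chooses $x$ and receives $g_k(x;\xi)$. This is the forward pass.
2. It chooses $(z,y)\in\mathbb R^{d_0}\times\mathcal Y$ and receives $\nabla f_k(z,y;\zeta)$.
3. It chooses up to $B$ vectors $v$, one after another, and receives $\nabla g_k(x;\xi)^Tv$ for each. These are the backward passes.

Every choice may depend on shared randomness and on all earlier answers to all workers. Let $T^*$ be the least number of rounds in which some algorithm achieves $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ on every instance, for all $d_1$ and $d_2$.

The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripted constants are fixed.

## 4 Lower Bound

### 4.1 Instance Design

The hard objective has $N$ stages and variables $x=(u,w)$. Stage $j$ descends with slope $\epsilon$ for a distance of about $\ell$ along a hidden direction $U_j$. The start of the stage is flat until $w$ is displaced from an *anchor* $w_j$ along a second hidden direction $\pi_j$. The true gradient pushes $w$ in that direction, but the oracle makes the push hard to observe.

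**Hidden parameters.** Put
$$a=\epsilon/\sqrt\kappa,\qquad \varrho=\epsilon\sqrt\kappa,\qquad m=\lfloor(d_0-1)/2\rfloor,\qquad N=\lfloor1/(\epsilon\ell)\rfloor .$$
Each instance below specifies lengths $S$ and $\ell$ with
$$32\epsilon\le S\le\ell/C_*,\qquad \ell\le1,\tag{4.1}$$
where $C_*$ is a large constant. For a large dimension $d$, draw the following independently, for $j\le N$ and $k\le K$:

- a uniformly random orthonormal family $U_1,\dots,U_N$ in $\mathbb R^d$;
- uniformly random unit vectors $\nu_j\in\mathbb R^d$;
- vectors $w_j/S$, $\pi_j$ and $\theta_{kj}$ with law $\mathcal N(0,I_m/m)$.

Let $\mathcal G$ be the event that all these Gaussian vectors have norm in $[\frac12,2]$, and that $\|w_i-w_j\|\ge S$ and $|\langle\theta_{ki},\theta_{kj}\rangle|\le\frac1{32}$ for all $k$ and $i\ne j$. Gaussian concentration gives $\Pr(\mathcal G^c)\le CKN^2e^{-cm}$.

**The chain.** Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let $\bar\Gamma=1-\Gamma$. Let $H(v)=\|v\|^2/2$ for $\|v\|\le1$, and $H(v)=\|v\|-\frac12$ otherwise. Define
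$$\chi(t)=\Gamma(2t/\ell),\qquad \phi(t)=\int_0^t\Gamma(|s|/\epsilon)\,\bar\Gamma(s/\ell)\,ds,\qquad \psi(t)=t\,\bar\Gamma(|t|/2).$$
For $(u,w)\in\mathbb R^d\times\mathbb R^m$, set
$$t_j=\langle U_j,\bar\Gamma(\epsilon^2\|u\|)u\rangle,\qquad \omega_j=\bar\Gamma\big(5\,\|(1-\chi(t_1),\dots,1-\chi(t_{j-1}),\chi(t_j))\|\big),$$
$$\Delta_j=(w-w_j)/\epsilon,\qquad o_j=\Gamma(\langle\pi_j,\Delta_j\rangle/c_2)\,\bar\Gamma(\|\Delta_j\|).$$
Here $\omega_j$ indicates that $j$ is the current stage, and $o_j$ indicates that this stage has been opened. The chain is
$$V=\epsilon^{-2}H(\epsilon^2u)-\epsilon\sum_j\phi(t_j)+C_2\epsilon^2H\Big(\frac{w-\sum_j\omega_jw_j}{\epsilon}\Big)-\eta\epsilon^2\sum_j\omega_jo_j\psi(t_j/\epsilon).\tag{4.2}$$
The constants $C_2,c_2,\eta,C_*$ are fixed in Lemma 2. The inner-level functions below are padded with zeros to dimension $d_0$.

**Instance I (inner noise).** Take $\ell=A^{-1/2}$, $S=32\varrho$ and $\mathcal Y=\{y\in\mathbb R^d:\|y\|\le8\varrho\}$. Writing $z=(z_0,w,h)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, let
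$$g_k(x)=\Big(V(x),\ w,\ a\sum_j\omega_j\theta_{kj}\Big),$$
$$q_{kj}(z)=\frac{8\langle\theta_{kj},h\rangle-\|h\|^2/\varrho}{\|\theta_{kj}\|^2}-a-a\|\Delta_j+\pi_j\|^2,$$
$$f_k(z,y)=z_0-\frac{1+\mu}2\|y\|^2+\frac12\sum_j\big(\langle\nu_j,y\rangle+q_{kj}(z)\big)_+^2 .\tag{4.3}$$
The form of (4.3) is borrowed from the augmented Lagrangian for inequality constraints [23].

Outer gradients are exact. A sample $g_k(x;\xi)$ adds $\xi_1\cos(\ell\omega)+\xi_2\sin(\ell\omega)$ to the last block of $g_k$. Here $\omega=\sum_j\omega_j$, and $\xi_1,\xi_2$ are independent $\mathcal N(0,I_m/m)$ vectors. The sampled Jacobian is the derivative of this sampled function.

**Instance II (outer noise).** Take $S=32\epsilon$, $\ell=C_*S$ and $\mathcal Y=\{y\in\mathbb R^m:\|y\|\le8\varrho\}$. All workers have the noise-free inner-level function $(V(x),w)$ and
$$f_k(z,y)=z_0-\frac\mu2\|y\|^2+a\sum_j\bar\Gamma(\|\Delta_j\|)\,\langle y,\Delta_j-\pi_j\rangle .\tag{4.4}$$
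The outer oracle adds independent $\mathcal N(0,I_m/m)$ noise to $\nabla_wf_k$ and to $\nabla_yf_k$.

### 4.2 Theoretical Analysis

The following theorem is proved in Appendix A.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If $\kappa\ge C$, $\epsilon\le c\kappa^{-5}$ and $d_0\ge C\kappa\log(K/\epsilon)$, then*
$$T^*\ \ge\ c\Big(\frac{\kappa}{K\epsilon^4}+\frac{\sqrt A}{\epsilon^3}\Big).$$
*If moreover $d_0\ge CB\kappa/\epsilon^2$, then $c\kappa^{1/4}\epsilon^{-7/2}$ rounds are necessary even when all backward passes and all outer gradients are exact.*

**Remark 1.** In both instances, all workers have the same best response $y^*(x)$, and it lies in the interior of $\mathcal Y$. The theorem therefore also applies when $\Phi$ is defined as the average of the workers' own maxima, as in [1].

### 4.3 Discussion

In Instance I, worker $k$ sees the push along $\pi_j$ only after finding a vector whose correlation with $\theta_{kj}$ is of order $\kappa^{-1/2}$. The forward pass shows $\theta_{kj}$ at amplitude $a$, so this takes about $1/(\kappa a^2)=\epsilon^{-2}$ samples. The samples of other workers do not involve $\theta_{kj}$, so communication does not shorten the wait.

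Two conditions limit how short a stage can be. Smoothness of $g_k$ requires $a/\ell^2\le1$. The backward passes reveal no more than the forward pass if $B/\ell^2\le d_0$. These conditions give the two terms of $A=\ell^{-2}$.

Now fix $\kappa$, and take a complete graph with $K=\lceil1/\epsilon\rceil$ workers. Corollary 2 of [1] would give $O(\epsilon^{-3})$ samples per worker, whereas Theorem 1 requires $\Omega(\epsilon^{-7/2})$ for large $d_0$. So, in the setting of Section 3, no backpropagation algorithm has that guarantee for arbitrary $g_k$. The variable tracked in [1] follows the network average of the inner-level functions, so it estimates $g_k$ only when these functions agree. Theorem 1 does not contradict the guarantee in that case.

## 5 Increment-Based Algorithm

### 5.1 Algorithmic Design: Tracking the Inner-Level Function Locally

**The step.** Given an estimate $h$ of $g_k(x)$, one round produces the *gradient sample*
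$$\big(\nabla g_k(x;\xi)^T\nabla_zf_k(h,y;\zeta),\ \nabla_yf_k(h,y;\zeta)\big),$$
whose second moment is at most one. Let $(G_x,G_y)$ be an average of such samples and let $p$ be a proximal center. With $\tau=c_1/\kappa^2$, the step is
$$x^+=x-\tau\big(G_x+4(x-p)\big),\qquad y^+=\Pi_{\mathcal Y}(y+\tau\kappa G_y).\tag{5.1}$$
The average is computed exactly along a spanning tree. Apart from a shared random seed, nothing else is communicated.

The routine $\mathrm{Solve}(p)$ starts from $x=p$ and any $y\in\mathcal Y$. It takes $\lceil C\kappa^2\log(\kappa/\epsilon)\rceil$ steps with $p$ fixed. In each step, every worker obtains $h$ by averaging $\lceil\kappa^2/\epsilon^2\rceil$ fresh forward passes at $x$, and then contributes the same number of gradient samples.

**Increments.** Let $\delta=x'-x$. We estimate $g_k(x')-g_k(x)$ by zero if $\delta=0$, and otherwise as follows.

- If $A=\sqrt\kappa/\epsilon$, put $r=A^{-1/2}$ and $\alpha=\max\{1,r/\|\delta\|\}$. Return $\big(g_k(x+\alpha\delta;\xi')-g_k(x;\xi)\big)/\alpha$, with independent samples $\xi,\xi'$.
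- Otherwise put $r=0$, and split the coordinates into $\lceil d_0/B\rceil$ blocks of size at most $B$. Choose a uniformly random block, with coordinate projection $\Pi$, and a uniformly random point $\tilde x\in[x,x']$. Return $\lceil d_0/B\rceil\,\Pi\nabla g_k(\tilde x;\xi)\delta$. This takes at most $B$ backward passes.

Let $\mathrm{Inc}(x,x')$ be the mean of $b$ independent estimates of this kind.

**Trackers.** Iterations are grouped into windows of length $M$. At the start of a window, a *tracker* on worker $k$ sets $z$ to the mean of $bM$ forward passes at the current center. At iteration $t$ it sets
$$h_t=z+\mathrm{Inc}(p_t,x_t),\qquad z\leftarrow z+\mathrm{Inc}(p_t,p_{t+1}).$$
A tracker uses at most $5bM$ rounds per window. We use trackers in two ways.

- *Basic variant.* Every worker runs one tracker and contributes $\lceil1/(\kappa K\epsilon^2)\rceil$ gradient samples per iteration.
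- *Held-out variant.* For every iteration, $J=\lceil1/(\kappa\epsilon^2)\rceil$ workers are drawn in advance, uniformly and with replacement. Each draw runs its own tracker from the start of the window. It contributes one gradient sample, at its own iteration only. Its tracking noise therefore cannot influence the point at which it is used.

> **Algorithm 1.**
> 1. Set $p_0=0$ and $(x_0,y_0)=\mathrm{Solve}(p_0)$.
> 2. For $t=0,\dots,n-1$:
>    - set $p_{t+1}=p_t+\gamma(x_t-p_t)$ and update the trackers;
>    - average the gradient samples taken at $(x_t,h_t,y_t)$;
>    - obtain $(x_{t+1},y_{t+1})$ from (5.1) with center $p_t$.
> 3. Draw $t$ uniformly from $\{0,\dots,n-1\}$ and output the $x$-part of $\mathrm{Solve}(p_t)$.

Let $\Lambda=\kappa$ in the basic variant and $\Lambda=1$ in the held-out variant. The parameters are
$$\gamma=\frac{\tau}{20},\qquad M=\Big\lceil\frac{c_0}{\gamma\epsilon\sqrt A}\Big\rceil,\qquad b=\Big\lceil\frac{C_0\Lambda\gamma\sqrt A}{\epsilon}\Big\rceil,\qquad n=M\Big\lceil\frac1{M\gamma\epsilon^2}\Big\rceil .\tag{5.2}$$

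### 5.2 Theoretical Analysis

The following theorem is proved in Appendix B.

**Theorem 2.** *Let Assumptions 1–4 hold and let $\epsilon\le c\kappa^{-5}$. Run Algorithm 1 with $\epsilon$ replaced by a small constant multiple of itself. Then $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$, and the number of rounds is*

1. *$O\big(\kappa/(K\epsilon^4)+\kappa\sqrt A/\epsilon^3\big)$ for the basic variant and any $K$;*
2. *$O\big(\sqrt A/\epsilon^3\big)$ for the held-out variant and $K\ge\epsilon^{-4}$, with the convention that the algorithm outputs $0$ at once if some worker is drawn twelve times in one window.*

*On a graph of diameter $\mathsf d$, both variants use $O(\mathsf d\kappa^2/\epsilon^2)$ communication steps, with messages in $\mathbb R^{d_1+d_2}$.*

**Corollary 1.** *Under the conditions of Theorem 1,*
$$T^*=\Theta\Big(\frac{\kappa}{K\epsilon^4}+\min\Big\{\frac{\kappa^{1/4}}{\epsilon^{7/2}},\frac{\sqrt{d_0/B}}{\epsilon^3}\Big\}\Big)$$
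*with absolute constants, whenever $K\le1/(\epsilon\sqrt A)$ or $K\ge\epsilon^{-4}$. For every other $K$, this formula is correct within a factor $O(\kappa)$.*

This follows by comparing the two theorems. For $K\le1/(\epsilon\sqrt A)$, the first term of Theorem 2(1) dominates the second.

**Remark 2.** In the range $K\le1/(\epsilon\sqrt A)$, the basic variant has linear speedup for arbitrary inner-level functions without communicating them. It also lowers the factor $\kappa^5$ of [1] to the optimal factor $\kappa$.

## 6 Conclusion

Under backpropagation, the number of useful workers depends on the ratio of the inner dimension to the number of backward passes. In high dimension, the best sample complexity that more workers can deliver is $\Theta(\kappa^{1/4}\epsilon^{-7/2})$ per worker, and communicating the inner-level function does not improve it.

Our bounds are tight in $\epsilon$, $K$, $d_0$ and $B$, without logarithmic factors. We have not closed the gap of at most $\kappa$ for $1/(\epsilon\sqrt A)<K<\epsilon^{-4}$. The results also do not cover $\epsilon>c\kappa^{-5}$, and the lower bound does not cover $d_0<C\kappa\log(K/\epsilon)$.

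## Appendix A. Proof of Theorem 1

We show that the instances satisfy the assumptions with an absolute constant $L\ge1$ in place of 1, and that $\|\nabla\Phi(\hat x)\|\ge c\epsilon$ with probability at least $3/4$. This suffices. Replacing $g_k$ by $g_k/L$ and $f_k(z,y)$ by $f_k(Lz,y)/L^3$ restores the normalization and divides $\mu$ and $\Phi$ by $L^3$. Changing $\kappa$ and $\epsilon$ by constant factors then gives the theorem.

Condition (4.1) holds in Instance II for small $\epsilon$. It holds in Instance I because $\kappa^{-1/4}\epsilon^{1/2}\le\ell\le1$ and $\epsilon\le c\kappa^{-5}$. Sections A.1 and A.2 assume the event $\mathcal G$.

### A.1 The Chain

**Lemma 1.** *The functions $\omega_j$ have disjoint closed supports, and they satisfy $\|\nabla\omega_j\|\le C/\ell$ and $\|\nabla^2\omega_j\|\le C/\ell^2$. Moreover, $\|\nabla V\|\le C$, $\nabla V$ is $C$-Lipschitz, and $V(0)-\inf V\le C$.*

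*Proof.* We have $\chi(t_j)\le2/5$ on the support of $\omega_j$, and $\chi(t_j)\ge3/5$ on the support of $\omega_i$ for $i>j$. So the supports are disjoint.

The maps $u\mapsto(t_j)_j$ and $v\mapsto\bar\Gamma(5\|v\|)$ have first and second derivatives bounded independently of the dimension. Applying $\chi$ to each coordinate has first and second derivatives of norm at most $C/\ell$ and $C/\ell^2$. The chain rule gives the bounds on $\omega_j$.

Now consider the four terms of (4.2).

- The first is 1-Lipschitz and $\epsilon^2$-smooth.
- As a function of $(t_j)_j$, the second has gradient norm at most $\epsilon\sqrt N\le C_*^{-1/2}$ and a diagonal Hessian bounded by $C$.
- The third has gradient norm at most $C\epsilon$ and smoothness constant at most $C(1+S/\ell)^2+C\epsilon S/\ell^2\le C$.
- The fourth has locally at most one nonzero summand. Its gradient is bounded by $C\eta\epsilon$ and its Hessian by $C\eta$.

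Finally, $V(0)\le C\epsilon S$ and $V\ge-2\epsilon\ell N-C\epsilon^2$. ∎

**Lemma 2.** *Let $P$ be continuously differentiable and satisfy the following conditions.*

- *(P1) $\|\nabla_wP\|\le C_1\epsilon$ and $\|\nabla_uP\|\le C_1\epsilon^2/\ell$ everywhere.*
- *(P2) If $\omega_j\equiv1$ near $u$, then $\nabla_uP=0$. If in addition $\|\Delta_j\|\le\frac14$, then $\langle\pi_j,\nabla_wP\rangle\le-\epsilon/8$.*

*Then $C_2,c_2,\eta,C_*$ can be chosen, depending only on $C_1$, so that for all small $\epsilon$ we have $\|\nabla(V+P)\|\ge\eta\epsilon/2$ wherever $t_N<\ell$.*

*Proof.* Set $C_2=4(C_1+2)$ and $c_2=1/(32C_2)$. Choose $\eta\le1/32$ so that the fourth term of $V$ has gradient norm at most $\epsilon/64$. We choose $C_*$ last. No constant $C$ in this proof depends on it.

If $\|u\|\ge\epsilon^{-2}$, the first term of $V$ has gradient norm 1. All other terms of $V+P$ contribute at most $C(C_*^{-1/2}+\epsilon)\le1/2$.

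Otherwise $t_i=\langle U_i,u\rangle$ near $u$ for every $i$. Let $j$ be the first index with $t_j<\ell$, and let $\partial_j$ denote the derivative of $V+P$ along $U_j$. The first term of $V$ contributes $\epsilon^2t_j\le\epsilon^2$ to $\partial_j$.

If $|t_j|\ge2\epsilon$, then $\phi'(t_j)=1$, and
$$\partial_j\le\epsilon^2-\epsilon+C\epsilon/C_*+\epsilon/64\le-\epsilon/2 .$$

If $|t_j|<2\epsilon$, then $\omega_j\equiv1$ near $u$, and the third term of $V$ equals $C_2\epsilon^2H(\Delta_j)$. There are three cases.

- If $\|\Delta_j\|\ge\frac14$, then $\|\nabla_w(V+P)\|\ge(C_2/4-C_1-1/64)\epsilon\ge\epsilon$.
- If $\|\Delta_j\|<\frac14$ and $\langle\pi_j,\Delta_j\rangle\le2c_2$, then $\langle\pi_j,\nabla_w(V+P)\rangle\le\frac\epsilon{16}+\frac\epsilon{32}-\frac\epsilon8=-\frac\epsilon{32}$. The gradient norm is thus at least $\epsilon/64$.
- In the remaining case $o_j=1$. Since $\psi'(t_j/\epsilon)=1$ and $\phi'\ge0$, we get $\partial_j\le\epsilon^2-\eta\epsilon\le-\eta\epsilon/2$. ∎

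### A.2 The Instances Are Admissible

**Instance I.** By Lemma 1, the last block of $g_k$ has first and second derivatives bounded by $Ca/\ell$ and $Ca/\ell^2=CaA\le C$. At a fixed $x$, its sampled value and sampled Jacobian are
$$a\sum_j\omega_j\theta_{kj}+\xi\qquad\text{and}\qquad\sum_j(a\theta_{kj}+\ell\xi')\nabla\omega_j^T .\tag{A.1}$$
The pair $(\xi,\xi')$ is a rotation of $(\xi_1,\xi_2)$, so $\xi$ and $\xi'$ are independent $\mathcal N(0,I_m/m)$ vectors. Hence the inner oracle is unbiased and has bounded moments.

Let $Q_{kj}=\langle\nu_j,y\rangle+q_{kj}(z)$. We have $\langle\nu_j,y\rangle\le8\varrho$, and the fraction in $q_{kj}$ is at most $16\varrho$. Also $a\|\Delta_j+\pi_j\|^2=\|w-w_j+\epsilon\pi_j\|^2/\varrho$. Therefore $Q_{kj}\ge0$ implies
$$Q_{kj}\le24\varrho,\qquad \|h\|\le18\varrho,\qquad \|w-w_j\|\le7\varrho<S/4 .\tag{A.2}$$
So $w$ determines the only summand of (4.3) that can be nonzero. Where $Q_{kj}\ge0$, we have $\|\nabla Q_{kj}\|\le C$ and $\|\nabla^2Q_{kj}\|\le8/\varrho$. Thus $\nabla f_k$ is bounded and $C$-Lipschitz. The nonzero summand has curvature at most 1 in $y$, so $f_k(z,\cdot)$ is $\mu$-strongly concave.

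To compute $\Phi$, put
$$\bar q_j=8\omega_j-\mu\omega_j^2-1-\|\Delta_j+\pi_j\|^2\le7 .$$
If $\omega_j\ne0$, then $q_{kj}(g_k(x))=a\bar q_j$ for every $k$. If $\omega_j=0$, then $\bar q_j<0$, and $q_{kj}(g_k(x))\le0$ because $|\langle\theta_{ki},\theta_{kj}\rangle|\le1/32$ for $i\ne j$.

If all $\bar q_j\le0$, then $y=0$ is stationary for every $f_k(g_k(x),\cdot)$. If $\bar q_j>0$, the other summands vanish on $\mathcal Y$ by (A.2), and the interior point $y=\varrho\bar q_j\nu_j$ is stationary for every $k$. Substitution gives
$$\Phi=V+P,\qquad P=\frac{(1+\mu)\epsilon^2}2\sum_j(\bar q_j)_+^2 .$$

Condition (P1) holds with an absolute $C_1$, since $\|\Delta_j+\pi_j\|^2\le7$ where $\bar q_j>0$. If $\omega_j\equiv1$ near $u$, then $\nabla_uP=0$. If also $\|\Delta_j\|\le\frac14$, then $\bar q_j\ge6-(9/4)^2\ge\frac12$ and $\langle\pi_j,\Delta_j+\pi_j\rangle\ge\frac18$. Since $\nabla_wP=-2(1+\mu)\epsilon\bar q_j(\Delta_j+\pi_j)$, condition (P2) follows.

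**Instance II.** The $j$-th summand of (4.4) vanishes unless $\|w-w_j\|\le2\epsilon<S/4$. Its second derivatives are bounded by $C(a\varrho/\epsilon^2+a/\epsilon)\le C$, and its gradient is bounded. The maximizer is $y=\varrho\sum_j\bar\Gamma(\|\Delta_j\|)(\Delta_j-\pi_j)$, which has norm at most $4\varrho$. Hence
$$\Phi=V+P,\qquad P=\frac{\epsilon^2}2\sum_j\bar\Gamma(\|\Delta_j\|)^2\|\Delta_j-\pi_j\|^2 .$$
This $P$ does not depend on $u$ and satisfies (P1). For $\|\Delta_j\|\le\frac14$ we have $\nabla_wP=\epsilon(\Delta_j-\pi_j)$, which gives (P2).

In both instances $0\le P\le C\epsilon^2$, so $\Phi(0)-\inf\Phi\le C$.

### A.3 Adaptive Measurements of a Gaussian Vector

**Lemma 3.** *Let $\theta\sim\mathcal N(0,I_m/m)$. A procedure makes finitely many adaptive measurements of two kinds.*

- *A noisy measurement returns $L\theta+\mathcal N(0,I/m)$ for a chosen matrix $L$, at cost $\|L\|_F^2$.*
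- *An exact measurement returns $\langle v,\theta\rangle$ for a chosen vector $v$, at cost 1.*

*If the total cost never exceeds $\rho^2m/16$, then every output $h$ satisfies*
$$\Pr(\langle\theta,h\rangle>\rho\|h\|)\le2e^{-\rho^2m/32}.$$

*Proof.* Let $Z=\sqrt m\,\theta$. Given the transcript, $Z$ is Gaussian with some mean $\hat Z$ and covariance $\Sigma\preceq I$. A noisy measurement lowers $\Sigma$ by $\Sigma L^T(I+L\Sigma L^T)^{-1}L\Sigma$, whose trace is at most $\|L\|_F^2$. An exact measurement lowers it by a matrix of rank at most one and norm at most one. Thus $\operatorname{tr}(I-\Sigma)\le\rho^2m/16$ at the end.

Since $\det(2I-\Sigma)\le e^{\operatorname{tr}(I-\Sigma)}$, the Gaussian integral gives
$$\mathbb E\big[e^{\|Z\|^2/4}\mid\text{transcript}\big]=\frac{\exp\big(\frac14\hat Z^T(I-\Sigma/2)^{-1}\hat Z\big)}{\det(I-\Sigma/2)^{1/2}}\ge2^{m/2}e^{-\rho^2m/32}e^{\|\hat Z\|^2/4}.$$
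The left side has mean $2^{m/2}$, so $\mathbb Ee^{\|\hat Z\|^2/4}\le e^{\rho^2m/32}$. Markov's inequality gives $\Pr(\|\hat Z\|\ge\rho\sqrt m/2)\le e^{-\rho^2m/32}$.

Given the transcript, the event $\langle Z-\hat Z,h\rangle>\rho\sqrt m\|h\|/2$ has probability at most $e^{-\rho^2m/8}$. Adding the two bounds proves the lemma. ∎

### A.4 At Most One Stage per Phase

If $K>\kappa/\epsilon$, the first term of Theorem 1 is smaller than the second. We therefore use Instance II only for $K\le\kappa/\epsilon$.

Let $R=\lfloor c/\epsilon^2\rfloor$ in Instance I and $R=\lfloor c\kappa/(K\epsilon^2)\rfloor$ in Instance II. For small $\epsilon$ we have $R\ge1$. The product $NR$ is $\Omega(\sqrt A/\epsilon^3)$ and $\Omega(\kappa/(K\epsilon^4))$, respectively. Consider an algorithm with $NR$ rounds, divided into $N$ phases of $R$ rounds. We treat its output as one more inner query in phase $N$.

**The censored run.** In phase $j$ of this run, the oracle answers with three changes:

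- it sets $t_i=0$ for $i\ge j$;
- it deletes the summands $i\ge j$ from the last term of $V$;
- it deletes the summands $i\ge j$ from (4.3), or the summands $i>j$ from (4.4).

In particular, $\omega_i=0$ for $i>j$. Call a query of worker $k$ in phase $j$ *lucky* if one of the following holds.

- (a) It is an inner query and $|t_i|\ge\epsilon$ for some $i\ge j$, where $t_i$ is the true coordinate.
- (b) It is an inner query and $\langle\pi_j,\Delta_j\rangle>c_2\|\Delta_j\|/2$.
- (c) It is an outer query and $\|w-w_i\|\le S/4$ for some $i>j$.
- (d) It is an outer query in Instance I, and $\langle\nu_j,y\rangle>a/4$ or $\langle\theta_{kj},h\rangle>\|h\|/(16\sqrt\kappa)$.

On $\mathcal G$, the true and censored answers agree at every query that is not lucky. Indeed, if (a) fails, then $\chi(t_i)$ and $\phi(t_i)$ vanish near the query for all $i\ge j$. If (b) fails, then $\|\Delta_j\|\ge2$ or $\langle\pi_j,\Delta_j\rangle\le c_2$, so $o_j$ and $\nabla o_j$ vanish. If (c) fails, the summands $i>j$ of $f_k$ vanish near the query. If (d) fails, then
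$$Q_{kj}\le\frac a4+4\max_{s\ge0}\Big(\frac{s}{2\sqrt\kappa}-\frac{s^2}\varrho\Big)-a=-\frac a2<0 .$$

**Lucky queries are rare.** We bound their probability in the censored run, without conditioning on $\mathcal G$.

Up to the end of phase $j$, the answers do not involve $U_i$ for $i\ge j$, nor $\nu_j$, nor $w_i$ for $i>j$. Given $U_1,\dots,U_{j-1}$, each later $U_i$ is uniform on the unit sphere of their orthogonal complement. The vectors $\bar\Gamma(\epsilon^2\|u\|)u$ and $y$ are bounded independently of $d$. Hence (a) and the first event in (d) have probability tending to zero as $d\to\infty$, uniformly over algorithms.

A centered Gaussian gives no ball more mass than the centered ball of the same radius. So (c) has probability at most $Ne^{-cm}$.

*Instance I.* The answers up to the end of phase $j$ do not involve $\pi_j$. By Lemma 3 with no measurements, (b) has probability at most $2e^{-cm}$.

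Now fix $k$ and $j$. Condition on all randomness except $\theta_{kj}$ and the noise of worker $k$ in phase $j$. Up to the end of that phase, the run depends on $\theta_{kj}$ only through the answers (A.1) given to worker $k$ in phase $j$.

A forward pass is a noisy measurement of cost at most $a^2m$. The backward passes of one round are determined by at most $B$ numbers of the form $\langle v,(a/\ell)\theta_{kj}+\xi'\rangle$. By the Gram–Schmidt process we may take these vectors $v$ orthonormal, which makes their noises independent. Each then costs $a^2/\ell^2$. The total cost is at most
$$Ra^2(m+BA)\le Ra^2(m+d_0)\le4Ra^2m\le4cm/\kappa .$$
For small $c$, Lemma 3 applies with $\rho=1/(16\sqrt\kappa)$. The second event in (d) thus has probability at most $2e^{-cm/\kappa}$.

*Instance II.* Up to the end of phase $j$, only the outer queries of that phase involve $\pi_j$. The gradient in $y$ is a noisy measurement of cost at most $a^2m$. The gradient in $w$ is one of cost at most $C(a\varrho/\epsilon)^2=C\kappa a^2\le Ca^2m$. The total over all workers is at most $CKRa^2m\le Ccm$. For small $c$, Lemma 3 with $\rho=c_2/2$ bounds the probability of (b) by $2e^{-cm}$.

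**Conclusion.** There are at most $2KNR+1$ queries, with $N\le\epsilon^{-2}$ and $R\le\epsilon^{-3}$. Take $d$ large and use $m\ge C\kappa\log(K/\epsilon)$. By a union bound, with probability at least $3/4$ the event $\mathcal G$ holds and the censored run has no lucky query.

On this event the true and censored runs coincide, by induction over the queries. The output then has $|t_N|<\epsilon<\ell$, and Lemma 2 gives $\|\nabla\Phi(\hat x)\|\ge\eta\epsilon/2$. By averaging, some fixed choice of the hidden parameters in $\mathcal G$ yields this conclusion with probability at least $3/4$. This proves the first assertion.

For the second assertion, modify Instance I so that a sample adds only $\xi_1$ to the last block of $g_k$. All derivatives are then exact, and each backward pass is one exact measurement. The cost of a phase becomes $R(a^2m+B)$, which is still at most $Ccm/\kappa$ when $d_0\ge CB\kappa/\epsilon^2$. In this range $A=\sqrt\kappa/\epsilon$. The rest of the proof is unchanged. ∎

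## Appendix B. Proof of Theorem 2

The function $F$ is 2-smooth, and it is 1-Lipschitz in $x$. We use the following standard fact [22, Lemma 4.3]. If $F$ is $L$-smooth and $\mu$-strongly concave in $y$ on a compact convex set, then $\Phi$ is $(L+L^2/\mu)$-smooth and $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$.

The function $F_p(x,y)=F(x,y)+2\|x-p\|^2$ is 2-strongly convex in $x$. Let $(x^p,y^p)$ be its saddle point, and set
$$\Psi(p)=\min_x\{\Phi(x)+2\|x-p\|^2\},\qquad D(x,y;p)=\|x-x^p\|^2+\mu\|y-y^p\|^2 .$$
Then $\nabla\Phi(x^p)=4(p-x^p)$, so $\|x^p-p\|\le\frac14$. Strong monotonicity gives
$$2\|x^p-x^{p'}\|^2+\mu\|y^p-y^{p'}\|^2\le4\langle p-p',x^p-x^{p'}\rangle,$$
and therefore
$$D(x^p,y^p;p')\le4\|p-p'\|^2.\tag{B.1}$$

### B.1 One Step

The next lemma shows that $\kappa$ amplifies the bias of the inner-level estimates but not their variance.

**Lemma 4.** *Fix $p,x,y$. Let $h_1,\dots,h_K$ be random vectors, and put*
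$$s^2=\frac1K\sum_k\mathbb E\|h_k-g_k(x)\|^2,\qquad \beta^2=\frac1K\sum_k\|\mathbb Eh_k-g_k(x)\|^2 .$$
*Suppose that $(G_x,G_y)$ has variance at most $v^2$ and mean*
$$\frac1K\sum_k\mathbb E\big(\nabla g_k(x)^T\nabla_zf_k(h_k,y),\ \nabla_yf_k(h_k,y)\big).$$
*If $c_1$ is small enough, then step (5.1) satisfies*
$$\mathbb ED(x^+,y^+;p)\le(1-\tau/2)D(x,y;p)+C\tau(s^2+\kappa\beta^2+v^2/\kappa).$$

*Proof.* Write $D=D(x,y;p)$, $e_x=x-x^p$ and $e_y=y-y^p$. Put $X=G_x+4(x-p)$ and $Y=G_y-\nabla_yF(x^p,y^p)$. We have $y^p=\Pi_{\mathcal Y}(y^p+\tau\kappa\nabla_yF(x^p,y^p))$, and projections are nonexpansive. Hence
$$\mathbb ED(x^+,y^+;p)\le D-2\tau I+\tau^2\,\mathbb E(\|X\|^2+\kappa\|Y\|^2),\qquad I=\langle\mathbb EX,e_x\rangle-\langle\mathbb EY,e_y\rangle .$$

Since $\|\mathbb EX-\nabla_xF_p(x,y)\|\le s$, strong convexity gives
$$\langle\mathbb EX,e_x\rangle\ge F_p(x,y)-F_p(x^p,y)+\|e_x\|^2-s\|e_x\| .$$

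Let $\varphi_k(z)=f_k(z,y^p)-f_k(z,y)$. Strong concavity at the point $h_k$ gives
$$-\langle\nabla_yf_k(h_k,y),e_y\rangle\ge\varphi_k(h_k)+\tfrac\mu2\|e_y\|^2 .$$
The function $\varphi_k$ is 2-smooth, and $\|\nabla\varphi_k\|\le\|e_y\|$. Expanding it around $g_k(x)$, taking expectations and averaging over $k$, we obtain
$$-\langle\mathbb EG_y,e_y\rangle\ge F_p(x,y^p)-F_p(x,y)+\tfrac\mu2\|e_y\|^2-\beta\|e_y\|-s^2 .$$
Strong concavity also gives
$$\langle\nabla_yF(x^p,y^p),e_y\rangle\ge F_p(x^p,y)-F_p(x^p,y^p)+\tfrac\mu2\|e_y\|^2 .$$

The left sides of the three inequalities involving $F_p$ sum to $I$. Using $F_p(x,y^p)-F_p(x^p,y^p)\ge\|e_x\|^2$, we get
$$I\ge2\|e_x\|^2+\mu\|e_y\|^2-s\|e_x\|-\beta\|e_y\|-s^2\ge\tfrac12D-2s^2-\tfrac12\kappa\beta^2 .$$
Finally, smoothness and $\nabla_xF_p(x^p,y^p)=0$ give $\mathbb E(\|X\|^2+\kappa\|Y\|^2)\le C\kappa(\kappa D+s^2+v^2)$. Substituting $\tau=c_1/\kappa^2$ proves the lemma. ∎

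In $\mathrm{Solve}(p)$, each step has $\beta=0$, $s^2\le\epsilon^2/\kappa^2$ and $v^2\le2\epsilon^2/\kappa^2$. Initially $D\le1+4\kappa$. By Lemma 4, the output satisfies
$$\mathbb ED\le C\epsilon^2/\kappa^2 .\tag{B.2}$$
The routine uses $O(\kappa^4\epsilon^{-2}\log(\kappa/\epsilon))=O(\epsilon^{-3})$ rounds, because $\epsilon\le c\kappa^{-5}$.

### B.2 Tracking Errors

**Lemma 5.** *The estimate $\mathrm{Inc}(x,x')$ has bias at most $r\|x'-x\|$ and variance at most $2A\|x'-x\|^2/b$.*

*Proof.* It suffices to treat $b=1$. The first estimator has variance at most $2/\alpha^2\le2A\|\delta\|^2$. It is unbiased if $\alpha=1$. If $\alpha>1$, Taylor's theorem bounds its bias by $(\alpha+1)\|\delta\|^2/2\le r\|\delta\|$.

The second estimator is unbiased by the fundamental theorem of calculus. Its second moment is at most $\lceil d_0/B\rceil\|\delta\|^2\le2A\|\delta\|^2$. ∎

Let $\delta_t=x_t-p_t$, and let $t_0$ be the start of the window that contains $t$. The error $h_t-g_k(x_t)$ of a tracker is a sum of conditional biases and martingale differences. By Lemma 5, the sum of the biases has norm at most $\mathsf b_t$, and the martingale has second moment at most $\mathbb E\mathsf v_t$, where
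$$\mathsf b_t=r\Big(\|\delta_t\|+\gamma\sum_{i=t_0}^{t-1}\|\delta_i\|\Big),\qquad \mathsf v_t=\frac1{bM}+\frac{2A}b\Big(\|\delta_t\|^2+\gamma^2\sum_{i=t_0}^{t-1}\|\delta_i\|^2\Big).$$

We apply Lemma 4 conditionally at iteration $t$. Let $\mathcal E_t$ be the expectation of its error term $s^2+\kappa\beta^2+v^2/\kappa$.

- *Basic variant.* Condition on the whole past, including the current estimates $h_t$. Then $\beta=s$, $\mathbb Es^2\le2\mathbb E(\mathsf b_t^2+\mathsf v_t)$ and $v^2\le\kappa\epsilon^2$.
- *Held-out variant.* Condition only on $(x_i,y_i,p_i)_{i\le t}$. This trajectory is independent of the indices and samples of the $J$ draws assigned to iteration $t$. Their gradient samples are therefore conditionally i.i.d., with the mean required in Lemma 4. We get $\beta\le\mathsf b_t$, $s^2\le\mathsf b_t^2+\mathsf v_t$ and $v^2\le1/J\le\kappa\epsilon^2$.

In both variants, $\mathcal E_t\le C\,\mathbb E(\kappa\mathsf b_t^2+\Lambda\mathsf v_t+\epsilon^2)$. Summing over $t$ and using the Cauchy–Schwarz inequality,
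$$\sum_t\mathcal E_t\le Cn\Big(\epsilon^2+\frac\Lambda{bM}\Big)+C\vartheta\sum_t\mathbb E\|\delta_t\|^2,\qquad \vartheta=\kappa r^2(1+\gamma^2M^2)+\frac{\Lambda A}b(1+\gamma^2M).\tag{B.3}$$

The condition $\epsilon\le c\kappa^{-5}$ gives $\epsilon\sqrt A\le\gamma$. It also ensures that each ceiling in (5.2) at most doubles its argument. Whenever $r\ne0$, we have $r^{-2}=A=\sqrt\kappa/\epsilon$. Hence
$$\frac\Lambda{bM}\le\frac{\epsilon^2}{c_0C_0},\qquad \vartheta\le\sqrt\kappa\,\epsilon+4c_0^2+\frac{1+2c_0}{C_0}.$$
We take $C_0=1/c_0$. By choosing $c_0$ small and then $c$ small, we can make $\vartheta$ smaller than any given absolute constant.

### B.3 Descent and Cost

Write $D_t=D(x_t,y_t;p_t)$. By Young's inequality and (B.1),
$$D_{t+1}\le(1+\tau/4)\,D(x_{t+1},y_{t+1};p_t)+(1+4/\tau)\,4\gamma^2\|\delta_t\|^2 .$$
With Lemma 4 and $\gamma=\tau/20$, this gives
$$\mathbb ED_{t+1}\le(1-5\gamma)\,\mathbb ED_t+\gamma\,\mathbb E\|\delta_t\|^2+C\gamma\mathcal E_t .\tag{B.4}$$
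Using $x^{p_t}$ as a candidate in the definition of $\Psi(p_{t+1})$, we also get
$$\Psi(p_{t+1})\le\Psi(p_t)-2\gamma\|x^{p_t}-p_t\|^2+2\gamma D_t-2\gamma(1-\gamma)\|\delta_t\|^2 .\tag{B.5}$$

Add $2/5$ times (B.4) to the expectation of (B.5), and sum over $t$. Since $\Psi(0)-\inf\Psi\le1$ and $\mathbb ED_0\le C$,
$$\sum_t\mathbb E\big(\|x^{p_t}-p_t\|^2+\|\delta_t\|^2\big)\le\frac C\gamma+C\sum_t\mathcal E_t .$$
Now insert (B.3). For small $\vartheta$, the terms $\mathbb E\|\delta_t\|^2$ on the right are absorbed by those on the left. Since $n\ge1/(\gamma\epsilon^2)$,
$$\frac1n\sum_t\mathbb E\|\nabla\Phi(x^{p_t})\|^2=\frac{16}n\sum_t\mathbb E\|x^{p_t}-p_t\|^2\le C\epsilon^2 .$$
The function $\Phi$ is $C\kappa$-smooth. Applying (B.2) to the final call of Solve therefore gives $\mathbb E\|\nabla\Phi(\hat x)\|^2\le C\epsilon^2$.

It remains to count rounds. We have $n=O(\kappa^2/\epsilon^2)$. In the basic variant, the trackers use $5bn=O(\kappa\sqrt A/\epsilon^3)$ rounds. The gradient samples use $O(\kappa/(K\epsilon^4)+\kappa^2/\epsilon^2)$ rounds, and $\kappa^2/\epsilon^2\le\epsilon^{-3}$.

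In the held-out variant, a window contains $MJ\le C\kappa\epsilon^{-3}$ draws. For $K\ge\epsilon^{-4}$, the probability that some worker is drawn twelve times in some window is at most
$$\frac nM\,K\Big(\frac{MJ}K\Big)^{12}=nJ\Big(\frac{MJ}K\Big)^{11}\le C\kappa\epsilon^{-4}(\kappa\epsilon)^{11}\le\epsilon^2 .$$
The analysis above concerns the run that never stops early. Since $\|\nabla\Phi\|\le1$, returning $0$ on this event adds at most $\epsilon^2$ to its error. Otherwise every worker runs at most eleven trackers per window, and the total is $O(bn+\epsilon^{-3})=O(\sqrt A/\epsilon^3)$ rounds.

Both variants compute $O(\kappa^2/\epsilon^2)$ averages, each in $O(\mathsf d)$ communication steps along a breadth-first spanning tree. Rescaling $\epsilon$ by a constant completes the proof. ∎
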